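# An almost polynomially sharp threshold for approximating max $k$-cover

Claude

*Autonomous unpublished manuscript*

**Abstract**

In *max $k$-cover* one is given subsets of a set of $n$ points, and has to choose $k$ of them with the largest possible union. The greedy algorithm achieves a ratio of $1-1/e+\Omega(1/n)$, and Feige showed that a ratio of $1-1/e+\epsilon$ is NP-hard for every constant $\epsilon>0$. We prove that for some constant $c$, a ratio of $1-1/e+n^{-1/(\log\log n)^c}$ is already NP-hard, on instances with fewer subsets than points. If the sliding scale conjecture holds with any constant number of provers, and $NP\neq ZPP$, then the low order term can be reduced to $n^{-\Omega(1)}$. Feige's reduction needs projection games, and with the known NP-hard games it can reach only an inverse polylogarithmic term. Our reduction can use low error proof systems that have many provers and an arbitrary acceptance predicate.

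## 1 Introduction

An instance of max $k$-cover consists of $n$ points, a collection of subsets of these points, and a number $k\le n$. The goal is to cover as many points as possible by $k$ subsets. The greedy algorithm has approximation ratio at least $1-(1-1/k)^k$ [23], which is more than $1-1/e+1/(9n)$. Feige [11] proved that the constant $1-1/e$ is best possible, unless $P=NP$. We call the amount by which a ratio exceeds $1-1/e$ its *advantage*, and ask how small an advantage is still hard to achieve. All our instances have fewer subsets than points, so $n$ is polynomially related to the length of the input.

We show that an advantage of $n^{-1/(\log\log n)^c}$ is NP-hard, for some constant $c$ (Theorem 12). The reduction is deterministic. It applies to algorithms that only estimate the optimum, and its positive instances can be partitioned into $k$ of the given subsets. In view of the greedy algorithm, the exponent is best possible up to a power of $\log\log n$.

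The result follows from a general reduction (Theorem 11). Suppose that SAT has a proof system with perfect completeness and error $\delta$, in which the verifier tosses logarithmically many coins and reads $q$ answers of logarithmic total length. Then an advantage of $\delta^{1/(2q+2)}$, plus an inverse polynomial term, is NP-hard under randomized reductions. Nothing else is assumed about the verifier.

This bears on a question raised at the end of [11]. Feige observed that two prover systems with logarithmic randomness and polynomially small error might sharpen his bounds for set cover. He cautioned that their existence might not suffice, because his technique depends on the structure of the proof system. For max $k$-cover we show that their existence does suffice, and that any constant number of provers will do. Under this assumption, known as the *sliding scale conjecture* [5], an advantage of $n^{-\Omega(1)}$ cannot be achieved unless $NP=ZPP$ (Theorem 13). We do not prove this last bound from $P\neq NP$ alone.

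### 1.1 Related work

Lund and Yannakakis [18] reduced two prover proof systems to set cover. Feige [11] extended their reduction, using parallel repetition [24], and obtained the thresholds $\ln n$ for set cover and $1-1/e$ for max $k$-cover. The assumption needed for set cover was weakened to $P\ne NP$ by Moshkovitz [21] and by Dinur and Steurer [10]. Manurangsi [19] and Karthik, Lee and Manurangsi [16] studied constant advantage when $k$ is a parameter.

The reductions of [11, 21] rest on *projection games*, in which the answer of one prover determines the answer expected of the other. The advantage that their analysis can exclude is no smaller than the error of the game. For games of polynomial size, alphabet included, the smallest published error that we know of is $(\log n)^{-c}$, for an arbitrary constant $c$ [22, 10]. Even with quasi-polynomial reductions, parallel repetition gives only $2^{-(\log n)^{1-\alpha}}$, for constant $\alpha>0$. The advantage in Theorem 12 is smaller than both.

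Much lower error is known with more provers, by the work of Dinur, Fischer, Kindler, Raz and Safra [7] and of Dinur, Harsha and Kindler [8]. However, the usual simulation of $q$ provers by two raises the error to about $1-1/q$. Dinur and Safra [9] nevertheless used such systems for the minimization version of label cover. Theirs is the closest earlier work, and our way of turning short lists of answers into a proof comes from there and from [18].

Several other ingredients are known. Our basic test is the "subset and complement" gadget of [18]. Recursive composition of covering instances along a tree was used by Halperin and Krauthgamer [15] for the group Steiner problem. Sampling from a large product goes back to Berman and Schnitger [6]. Our derandomization follows [2, 17] and uses the generator of [14]. The new part is the analysis of the composition in Section 4.

### 1.2 Overview

Small independent random subsets of total size $xn$ leave about an $e^{-x}$ fraction of the points uncovered. From an unsatisfiable formula we wish to build an instance in which nothing does noticeably better at $x=1$.

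We compose an outer instance with an inner one. A point of the outer instance lies in several outer subsets $b$, and for each of them we draw an independent point of the inner instance. A candidate cover now spreads its budget, placing a load $x_b$ on each outer subset. Suppose that in the inner instance, load $x$ gains at most $\rho x^2$ over a random choice. Then the total gain is at most $\rho\sum x_b^2$. There is also a loss. Since $e^{-x}$ is convex, any fluctuation in the total load seen by an outer point increases the uncovered fraction.

The gain is negligible unless some loads $x_b$ are heavy. When the outer instance comes from a low error proof system, almost every heavy $b$ disagrees with its neighbors on at least one of its $q$ answers. This causes a loss of order $x_b^2/q$. Hence if $\rho$ is much smaller than $1/q$, the loss cancels the whole gain of these subsets. A weak bound for the inner instance thus becomes a strong bound for the composed one.

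The inner instance is built in two layers by the same composition. The first keeps the error in the term linear in $x$ polynomially small. The second makes $\rho$ inverse polylogarithmic.

Section 2 lists the proof systems that we use. Section 3 defines the composition, and Section 4 analyzes the three layers. Section 5 completes the reduction. Section 6 discusses set cover and the remaining gap.

## 2 Three proof systems

Throughout, $\phi$ is a formula of size $N$, and $N$ is sufficiently large. We write $t_+=\max(t,0)$.

**Definition 1** *A* constraint system *has a set of variables over an alphabet $\Sigma$, and a set $R$ of constraints. Each $r\in R$ has a nonempty list of variables (possibly with repetitions), and an explicitly given set $\Sigma_r$ of* legal *assignments to these variables. For an assignment $\sigma$ to all variables, $\mathrm{agr}_r(\sigma)$ is the maximum over $a\in\Sigma_r$ of the fraction of entries $v$ of the list for which $a(v)=\sigma(v)$. It is 0 if $\Sigma_r$ is empty. The system is* satisfiable *if some $\sigma$ has $\mathrm{agr}_r(\sigma)=1$ for all $r$.*

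We say that *SAT reduces to systems with* a certain property if $\phi$ can be mapped in polynomial time to a constraint system, over an alphabet of polynomial size, such that the following holds. If $\phi$ is satisfiable then so is the system. Otherwise every $\sigma$ has the property. In these properties, $r$ is uniform in $R$.

The first system is standard.

**Proposition 1** *For some constant $0<\gamma<1$, SAT reduces to systems over $\{0,1\}$ with $\Pr_r[\mathrm{agr}_r(\sigma)>1-\gamma]\le 1/(256N)$.*

**Proof:** By the PCP theorem [4, 3], we may start from a 3CNF formula which is either satisfiable, or in which every assignment falsifies a $\gamma_0$ fraction of the clauses. Put a constant degree expander on the clauses. Make a constraint for each walk with $t=O(\log N)$ vertices. Its list consists of the $3t$ variables of these clauses, and an assignment is legal if it satisfies all $t$ clauses. In the unsatisfiable case, fix $\sigma$. For suitable $t$, the Chernoff bound for expander walks [13] shows that all but a $1/(256N)$ fraction of the walks contain at least $\gamma_0t/2$ falsified clauses. Take $\gamma=\gamma_0/6$. $\Box$

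The second system is a projection game. Dinur and Steurer [10], building on [22], proved that for every constant $c$, SAT reduces in polynomial time to projection games with polynomial alphabet, whose value is either 1 or at most $(\log N)^{-c}$. Such a game is a bipartite graph with a map on each edge, from the labels of its left end to the labels of its right end. Its value is the largest fraction of the edges that a labeling can respect.

Take the right vertices as variables. For a left vertex of degree $d$, make $d$ identical constraints that list its neighbors. Their legal assignments are those induced by a label of the vertex. Then $E_r\,\mathrm{agr}_r(\sigma)$ is at most the value of the game, and we get the following.

**Theorem 2** ([10]) *SAT reduces to systems with $E_r\,\mathrm{agr}_r(\sigma)\le(\log N)^{-3}$.*

The third system determines the final bound.

**Definition 2** *A* $(q,\delta)$-proof system *is a nonadaptive polynomial time verifier for SAT that tosses $O(\log N)$ coins and reads $q$ symbols of a proof, of total length $O(\log N)$ bits. If $\phi$ is satisfiable then some proof is always accepted. Otherwise every proof is accepted with probability at most $\delta$.*

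Here $q=O(\log N)$, and the accepting answers for each random string can be listed in polynomial time. Make one constraint for each random string. Then SAT reduces to systems with lists of length $q$ and $\Pr_r[\mathrm{agr}_r(\sigma)=1]\le\delta$. One round systems with $q$ provers are a special case.

**Theorem 3** ([8]) *For some constant $c_1$, there is a $(q,\delta)$-proof system with $q=O(\log\log N)$ and $\delta=N^{-1/(\log\log N)^{c_1}}$.*

This is the main construction of [8] (Theorem 5.1 of the full version). We take it before the final sequential repetition, which lowers the error further but lengthens the answers.

## 3 Probes and their composition

It is convenient to describe a point by the names of the subsets that contain it.

**Definition 3** *A* probe *of* order *$k$ on a finite set $V$ is a random set $A\subseteq V$ with $\Pr[b\in A]=1/k$ for every $b\in V$. For $B\subseteq V$, let $\mathrm{miss}_A(B)=\Pr[A\cap B=\emptyset]$ and $\mathrm{hit}_A(B)=1-\mathrm{miss}_A(B)$. A* solution *is a set $B$ for which $|A\cap B|=1$ always. The* load *of a set $B$ is $(1+1/N)|B|/k$.*

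A solution has exactly $k$ elements. A list $A_1,\dots,A_n$ of possible outcomes of $A$ defines an instance of max $k$-cover, with subsets $S_b=\{j: b\in A_j\}$ for $b\in V$. A solution gives $k$ disjoint subsets that cover all points.

We say that $A$ *obeys* a function $f$ if $\mathrm{miss}_A(B)\ge f(x)$ for every $B$, where $x$ is the load of $B$.

**Composition.** Let $A$ and $A'$ be probes of orders $k$ and $k'$ on $V$ and $V'$. Draw $A$, and for each $b\in V$ draw an independent copy $A'_b$ of $A'$. Put
$$A\circ A'=\{(b,b'):\ b\in A,\ b'\in A'_b\}.$$
This is a probe of order $kk'$ on $V\times V'$, and the product of two solutions is a solution. Let $B\subseteq V\times V'$ have load $x$. Let $B_b=\{b':(b,b')\in B\}$, and let $x_b$ be the load of $B_b$ in $A'$. Then
$$\mathrm{miss}_{A\circ A'}(B)=E\prod_{b\in A}\mathrm{miss}_{A'}(B_b),\qquad E\sum_{b\in A}x_b=x.\tag{1}$$

**The probe of a constraint system.** Let $V=\{(r,a): r\in R,\ a\in\Sigma_r\}$. Choose $r$ uniformly, and a uniform entry $v$ of its list. Choose $r'$ as an independent copy of $r$, conditioned on the variable $v$. Choose a uniform function $H:\Sigma\to\{0,1\}$. Put
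$$A=\{(r,a):H(a(v))=0\}\ \cup\ \{(r',a):H(a(v))=1\}.$$
The two parts are disjoint, even when $r=r'$. Both $r$ and $r'$ are uniform, so the order is $|R|$, whatever the degrees of the variables are. If $\sigma$ satisfies the system, then the pairs $(r,\sigma|_r)$ form a solution.

For nonnegative weights $x(r,a)$ on $V$ we use the notation
$$x(r)=\sum_a x(r,a),\qquad x(r,v,\lambda)=\sum_{a:\,a(v)=\lambda}x(r,a),\qquad \bar x(v,\lambda)=E[x(r,v,\lambda)\mid v].$$
Observe that $E\sum_{b\in A}x_b=E_r\,x(r)=E_v\sum_\lambda\bar x(v,\lambda)$.

We shall often use the following inequality, which is proved by telescoping. If $p_j,\ p'_j\in[0,1]$, $c_j\ge0$ and $p_j\ge p'_j-c_j$, then
$$\prod_j p_j\ \ge\ \prod_j p'_j-\sum_j c_j.\tag{2}$$

## 4 The three layers

In this section $\phi$ is unsatisfiable. Let $P_1$, $P_2$ and $P_3$ be the probes of the systems given by Proposition 1, by Theorem 2, and by a $(q,\delta)$-proof system, respectively.

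### 4.1 The first layer

Let $\kappa=\gamma^2/256$ and $\theta=1+\kappa$. The point of the next lemma is that $\theta$ is a constant, although the exponent $p$ is polynomially close to 1.

**Lemma 4** *Let $A=P_1$ and $p=1+1/N$. For weights $y_b\in[0,1]$, let $U=\prod_{b\in A}(1-y_b)$ and $s=E\sum_{b\in A}y_b$. Then $(E\,U^p)^{1/p}\ge(1-s/\theta)_+^{\theta}$.*

**Proof:** We may assume that $0<s<\theta$. Since $(1-t)^\kappa\le1-\kappa t$ on $[0,1]$,
$$(1-s/\theta)^\theta\le(1-s/\theta)(1-\kappa s/\theta)\le 1-s+\kappa s^2.$$
On $(0,1]$, the second derivative of $u^p$ is at least $p/N$, and the first is at most $p$. The former gives $E\,U^p\ge(E\,U)^p+\frac{p}{2N}\mathrm{Var}\,U$. The latter then gives $(E\,U^p)^{1/p}\ge E\,U+\frac1{2N}\mathrm{Var}\,U$.

Let $Z=\sum_{b\in A}y_b$ and $M=1-U$, so that $1-e^{-Z}\le M\le\min(1,Z)$. Suppose that the lemma fails. Then $E(Z-M)+\frac1{2N}\mathrm{Var}\,M<\kappa s^2$, and therefore
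$$E(Z-M)<\kappa s^2,\qquad E\,M^2\le s^2+2\kappa Ns^2\le Ns^2.\tag{3}$$
We use (3) to construct an assignment that contradicts Proposition 1. For each $r$, scale the weights $y(r,a)$ down to weights $w(r,a)$ with total $w(r)=\min(1,y(r))$.

With probability $1/4$, the function $H$ is identically 0. In this case $Z=y(r)$ and $w(r)/2\le M\le w(r)$. By (3),
$$E\,w(r)\ge s-4\kappa s^2\ge s/2,\qquad E\,w(r)^2\le16Ns^2.\tag{4}$$

With probability $1/4$, the function $H$ is the identity. Let $M_0$ and $M_1$ be defined like $M$ for the two parts of $A$. As $M=M_0+M_1-M_0M_1$ and $M_0+M_1\le Z$, we have
$$Z-M\ge M_0M_1\ge \tfrac14\,w(r,v,0)\,w(r',v,1).$$
Given $v$, the constraints $r$ and $r'$ are independent. So (3) gives $E_v[\bar w(v,0)\bar w(v,1)]<16\kappa s^2$. Let $\sigma(v)$ be a value $\lambda$ that maximizes $\bar w(v,\lambda)$. The smaller of two nonnegative numbers is at most their geometric mean, so by Cauchy–Schwarz,
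$$E_v\,\bar w(v,1-\sigma(v))<4\sqrt\kappa\,s=\gamma s/4.\tag{5}$$

The left hand side of (5) is at least $E_r[w(r)(1-\mathrm{agr}_r(\sigma))]$. By Proposition 1, (4) and Cauchy–Schwarz, the constraints with $\mathrm{agr}_r(\sigma)>1-\gamma$ contribute at most $\sqrt{16Ns^2/(256N)}=s/4$ to $E\,w(r)$. The other constraints contribute at least $s/4$. Hence the left hand side of (5) is at least $\gamma s/4$, a contradiction. $\Box$

**Lemma 5** *The composition of $j$ copies of $P_1$ obeys $(1-x/T)_+^T$ with $T=(1+1/N)\theta^j$. In particular, for some constant $j$ it obeys $(1-x/2)_+^2$.*

**Proof:** For $j=0$ take the probe of order 1 on a single element. The only loads are 0 and $1+1/N$, and the claim holds.

Suppose that $A'$ obeys $(1-x/T)_+^T$, where $T\ge p$. Consider a set $B$ of load $x$ in $P_1\circ A'$. Apply Lemma 4 with $y_b=\min(1,x_b/T)$, for which $s\le x/T$. By (1),
$$\mathrm{miss}(B)\ge E\,U^T\ge(E\,U^p)^{T/p}\ge\Big(1-\frac{x}{\theta T}\Big)_+^{\theta T}.$$
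This proves the first claim by induction. The second follows because $(1-x/T)_+^T$ is nondecreasing in $T$. $\Box$

### 4.2 The second layer

**Lemma 6** *If $A'$ obeys $(1-x/2)_+^2$, then $P_2\circ A'$ obeys $e^{-x}-\rho\min(1,x^2)$, where $\rho=2(\log N)^{-3/2}$.*

**Proof:** Let $B$ have load $x$, and let $x(r,a)$ be the loads of its fibers, as in (1). Fix the choices $r,v,r'$, and let $\pi$ be the conditional probability of missing $B$. Put
$$W=\frac{x(r)+x(r')}2,\qquad Y_\lambda=\min\Big(1,\frac{x(r,v,\lambda)}2\Big),\qquad Y'_\lambda=\min\Big(1,\frac{x(r',v,\lambda)}2\Big).$$
The values $H(\lambda)$ are independent, so
$$\pi\ge\prod_\lambda\frac{(1-Y_\lambda)^2+(1-Y'_\lambda)^2}{2}.$$
With $t=Y_\lambda+Y'_\lambda$, a factor equals $1-t+t^2/2-Y_\lambda Y'_\lambda$. This is at least $e^{-t}-Y_\lambda Y'_\lambda$, and also at least $(1-t/2)^2$. Using (2) we get two bounds:
$$\pi\ge e^{-W}-\sum_\lambda Y_\lambda Y'_\lambda,\qquad \pi\ge(1-W/2)_+^2.\tag{6}$$

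Draw $a$ and $a'$ independently, with probabilities proportional to $x(r,a)$ and $x(r',a')$. Let $C$ be the probability that $a(v)=a'(v)$, with $C=0$ if $x(r)x(r')=0$. Then
$$\sum_\lambda Y_\lambda Y'_\lambda\le x(r)x(r')C/4\le W^2C/4.$$
Moreover $E\,C\le(\log N)^{-3}$. To see this, form a random assignment $\sigma$ by drawing $r'$ and $a'$ for each variable $v$ and setting $\sigma(v)=a'(v)$ (arbitrarily if $x(r')=0$). Then $E\,C\le E_\sigma E_r\,\mathrm{agr}_r(\sigma)$, and Theorem 2 applies.

Let $\ell(W)=e^{-x}(1+x-W)$ be the tangent to $e^{-W}$ at $x$. We claim that $\pi\ge\ell(W)-4x^2C$.

- If $W\le4x$, this follows from the first bound in (6).
- If $W>4x$ and $W\ge2$, then $\ell(W)\le0$.
- If $4x<W<2$, then $\ell(W)\le1-(1-x)W\le(1-W/2)^2$, and the second bound in (6) applies.

As $E\,W=x$, averaging gives $\mathrm{miss}(B)\ge e^{-x}-\rho^2x^2$. For $x\le1$ this suffices. For $x>1$, use also $\mathrm{miss}(B)\ge0$, together with $\min(e^{-x},\rho^2x^2)\le\rho xe^{-x/2}\le\rho$. $\Box$

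### 4.3 The third layer

**Lemma 7** *Suppose that $A'$ obeys $e^{-x}-\rho\min(1,x^2)$, where $\rho\le1/(3200q)$. Let $\tau=\delta^{1/(2q+2)}$. Then in $P_3\circ A'$, every set $B$ of load $\mu\le2$ has $\mathrm{miss}(B)\ge e^{-\mu}-\tau$.*

**Proof:** Let $A=P_3$. Let $x_b=x(r,a)$ be the loads of the fibers of $B$, and let $Z=\sum_{b\in A}x_b$, so that $E\,Z=\mu$. Let $g(t)=e^{-t}-1+t$. This function is convex, it increases for $t\ge0$, and it satisfies $g(t)\ge\frac13\min(t^2,|t|)$. Define
$$\Gamma=E\,g(Z-\mu),\qquad Q=E_r\sum_a\min(1,x(r,a)^2).$$
By (1) and (2),
$$\mathrm{miss}(B)\ge E\,e^{-Z}-\rho Q=e^{-\mu}(1+\Gamma)-\rho Q\ge e^{-\mu}+\Gamma/8-\rho Q.\tag{7}$$

**Proposition 8** $Q\le396q\,\Gamma+34\tau$.

**Proof:** Call a pair $(r,a)$ *exposed at $v$* if $v$ is in the list of $r$ and $\bar x(v,a(v))\le x(r,a)/2$. We put each pair in the first of the following four classes that fits it, and bound the contribution of each class to $Q$. Note that $\min(1,t^2)\le t$ for $t\ge0$.

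1. *Pairs with $x(r)>8$.* For such $r$ we have $E[Z-\mu\mid r]\ge x(r)/2-2\ge x(r)/4$. By Jensen's inequality, $E[g(Z-\mu)\mid r]\ge x(r)/12$. The contribution is at most $12\Gamma$.

2. *Pairs with $x(r,a)\le\tau$.* The contribution is at most $\tau\mu\le2\tau$.

3. *Pairs that are exposed at some variable.* Fix $r$ with $x(r)\le8$, and a variable $v$ in its list. Let $\Lambda$ be the set of $\lambda$ with $\bar x(v,\lambda)\le x(r,v,\lambda)/2$. Condition on $r$, on $v$ and on the values of $H$ in $\Lambda$. The conditional expectation of $Z-\mu$ has the form $c+D$, where $c$ depends only on $r$ and $v$, and
$$D=\frac12\sum_{\lambda\in\Lambda}(-1)^{H(\lambda)}\big(x(r,v,\lambda)-\bar x(v,\lambda)\big).$$
The variable $D$ is symmetric, and $|D|\le4$. One of $c+D$ and $c-D$ has absolute value at least $|D|$, so $g(c+D)+g(c-D)\ge D^2/12$. By Jensen's inequality,
$$E[g(Z-\mu)\mid r,v]\ \ge\ \frac{E\,D^2}{24}\ \ge\ \frac1{384}\sum_{\lambda\in\Lambda}x(r,v,\lambda)^2.$$
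If $(r,a)$ is exposed at $v$ then $a(v)\in\Lambda$. Hence the last sum is at least the sum of $x(r,a)^2$ over the pairs exposed at $v$. Given $r$, each variable in its list is chosen with probability at least $1/q$. The contribution is at most $384q\,\Gamma$.

4. *All other pairs.* Let $\beta$ be the fraction of constraints that have such a pair. The contribution is at most $8\beta$. We show that $\beta\le4\tau$, and may assume that $\beta>0$.

   Let $L_v=\{\lambda:\bar x(v,\lambda)>\tau/2\}$. Then $E_v|L_v|\le4/\tau$. A pair in this class has $a(v)\in L_v$ for every $v$ in the list of $r$. Choose each $\sigma(v)$ independently and uniformly from $L_v$ (arbitrarily if $L_v$ is empty). Let $l_r$ be the average of $|L_v|$ over the list of $r$. By the inequality of arithmetic and geometric means, each of these constraints is satisfied with probability at least $l_r^{-q}$. The average of $l_r$ over these constraints is at most $4/(\tau\beta)$. By convexity and the soundness of the proof system,
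$$\tau^{2q+2}=\delta\ge\beta(\tau\beta/4)^q\ge(\tau\beta/4)^{q+1}.$$
Thus $\beta\le4\tau$, and the contribution is at most $32\tau$.

Adding the four bounds proves the proposition. $\Box$

Substitute Proposition 8 in (7). Since $396q\rho\le1/8$ and $34\rho\le1$, Lemma 7 follows. $\Box$

## 5 The reduction to max $k$-cover

Let $A^*=P_3\circ(P_2\circ(P_1\circ\cdots\circ P_1))$, with the constant number of copies of $P_1$ given by Lemma 5. Let $k$ be its order, and $V^*$ its ground set, which has polynomial size. If $\phi$ is satisfiable, then $A^*$ has a solution. Otherwise, as $q=O(\log N)$, the value of $\rho$ in Lemma 6 is small enough for Lemma 7. A set with at most $k$ elements has load at most $1+1/N$, so
$$\mathrm{hit}_{A^*}(B)\le1-1/e+1/N+\tau\qquad\text{whenever }|B|\le k.\tag{8}$$

The probe $A^*$ has exponentially many outcomes, and we need a short list of them. Random sampling will give one. We first show how to find one deterministically.

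Gopalan, Meka, Reingold, Trevisan and Vadhan [14] construct an explicit generator with outputs in $[u]^t$, under which the probability of every product set is within $\zeta$ of its density. Its seed length is $O(L(\log L)^{c_0})$, where $L=\log(ut/\zeta)$ and $c_0\ge1$ is a constant. Put $\eta=N^{-1/(\log\log N)^{c_0}}$.

**Lemma 9** *Let $\Omega=\{0,1\}^{O(\log N)}$ and $d\le N^{O(1)}$. In polynomial time one can construct a list of vectors in $\Omega^d$, whose length is a power of two, with the following property. For all $F_1,\dots,F_d\subseteq\Omega$, of densities $h_1,\dots,h_d$, a uniform entry $\omega$ of the list satisfies*
$$\Pr[\omega_j\in F_j\text{ for some }j]\le(1+2\eta)\Big(1-\prod_j(1-h_j)\Big).$$

**Proof:** Let $\zeta=\eta^2/3$. Let $t$ and $u$ be the least powers of two with $t\ge\zeta^{-3}$ and $u\ge(t/\zeta)^2$. Choose independently a pairwise independent function $f:[d]\to[t]$, pairwise independent uniform elements $z_1,\dots,z_u$ of $\Omega$, and an output $\iota\in[u]^t$ of the generator. Put $\omega_j=z_{\iota(f(j))}$. Since $L=O(\log(1/\eta))$, all this takes $O(\log N)$ random bits.

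Write $h=\sum_jh_j$ and $\Pi=\prod_j(1-h_j)$. Let $\varphi_i$ be the density of $\bigcup_{f(j)=i}F_j$, and let $\hat\varphi_i$ be the fraction of $z_1,\dots,z_u$ that lie in this union. Given $f$ and $z$, the probability of avoiding all the $F_j$ is at least $\prod_i(1-\hat\varphi_i)-\zeta$. By pairwise independence, $E|\hat\varphi_i-\varphi_i|\le u^{-1/2}\le\zeta/t$. Also,
$$1-\varphi_i\ \ge\ 1-\sum_{f(j)=i}h_j\ \ge\prod_{f(j)=i}(1-h_j)-\sum_{j<j',\ f(j)=f(j')=i}h_jh_{j'}.$$
By (2), the probability of avoiding all the $F_j$ is at least $\Pi-2\zeta-h^2/t$. If $h\le1/\zeta$, this is at least $\Pi-\eta^2$. If $h>1/\zeta$, the latter bound is trivial, because $\Pi\le e^{-h}\le\zeta$.

Now add one more uniform element of $\Omega$ to all coordinates of $\omega$, modulo 2. This preserves the bound, since it only translates the sets $F_j$, and it makes every $\omega_j$ uniform. The probability in the lemma is then at most $\min(h,\,1-\Pi+\eta^2)$. We have $1-\Pi\ge h/(1+h)$. If $h\le\eta$, then $h\le(1+\eta)(1-\Pi)$. Otherwise $1-\Pi\ge\eta/2$, so that $\eta^2\le2\eta(1-\Pi)$. The list is obtained by running over all values of the random bits. $\Box$

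Call a list $\tilde A$ of possible outcomes of $A$ a *$c$-model* of $A$, for $c\ge1$, if its length is a power of two and $\mathrm{hit}_{\tilde A}(B)\le c\cdot\mathrm{hit}_A(B)$ for every $B$. Here $\mathrm{hit}_{\tilde A}$ refers to a uniform entry of the list.

**Lemma 10** *A $(1+O(\eta))$-model of $A^*$ can be constructed in polynomial time.*

**Proof:** Consider first the probe of a constraint system. There are polynomially many possible triples $(r,v,r')$, each with at least inverse polynomial probability. Round these probabilities to multiples of $1/K$, keeping their sum equal to 1, where $K$ is a large enough power of two of polynomial size. None of them grows by a factor of more than $1+\eta$. For a fixed triple, hitting $B$ is an event of the form "$H(\lambda)\in F_\lambda$ for some $\lambda$". Taking $H$ from the list of Lemma 9 gives a $(1+\eta)(1+2\eta)$-model.

Next, let $\tilde A$ be a $c$-model of $A$, and let $\tilde A'$ be a $c'$-model of $A'$ whose entries are indexed by $\Omega$. Choose an entry $I$ of $\tilde A$ and a vector $\omega\in\Omega^V$ from Lemma 9, and use entry $\omega_b$ of $\tilde A'$ as $A'_b$. Fix $B$, and write $h_b=\mathrm{hit}_{A'}(B_b)$ and $\tilde h_b=\mathrm{hit}_{\tilde A'}(B_b)$. Given $I$, the probability of hitting $B$ is at most $(1+2\eta)G(1)$, where $G(t)=1-\prod_{b\in I}(1-t\tilde h_b)$. This function is concave on $[0,1]$ and vanishes at 0, so
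$$G(1)\le c'G(1/c')\le c'\Big(1-\prod_{b\in I}(1-h_b)\Big).$$
Let $B^\circ$ contain each $b$ independently with probability $h_b$. The average over $I$ of the last parenthesis is
$$E\,\mathrm{hit}_{\tilde A}(B^\circ)\le c\,E\,\mathrm{hit}_A(B^\circ)=c\cdot\mathrm{hit}_{A\circ A'}(B).$$
We have thus obtained a $(1+2\eta)cc'$-model of $A\circ A'$. The lemma follows, since $A^*$ involves a constant number of compositions. $\Box$

**Theorem 11** *Suppose that there is a $(q,\delta)$-proof system, and let $\tau=\delta^{1/(2q+2)}$. Then $\phi$ can be mapped to an instance of max $k$-cover with $n$ points and fewer than $n$ subsets, where $N\le n\le N^{O(1)}$, as follows. If $\phi$ is satisfiable, then $k$ disjoint subsets cover all points. Otherwise, any $k$ subsets cover at most a $1-1/e+\epsilon$ fraction of the points. One can have either of the following.*

1. *The map takes deterministic polynomial time, and $\epsilon=\tau+O(N^{-1/(\log\log N)^{c_0}})$.*
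2. *The map takes expected polynomial time, and $\epsilon=\tau+2/N$. The conclusion always holds for satisfiable $\phi$, and holds with probability at least $2/3$ for unsatisfiable $\phi$.*

**Proof:** For the first part, use the list of Lemma 10, repeated until its length exceeds both $N$ and $|V^*|$, and apply (8).

For the second part, draw $n=N^2(|V^*|+1)$ independent outcomes of $A^*$. By Hoeffding's inequality, the fraction of them that meet a given $B$ exceeds $\mathrm{hit}_{A^*}(B)+1/N$ with probability at most $e^{-2(|V^*|+1)}$. Take a union bound over the $2^{|V^*|}$ sets $B$, and apply (8).

In both parts the list contains only possible outcomes of $A^*$. So a solution of $A^*$ gives $k$ disjoint subsets that cover all points. $\Box$

Our main results follow.

**Theorem 12** *There is a constant $c$ such that it is NP-hard to approximate max $k$-cover within a ratio of $1-1/e+n^{-1/(\log\log n)^c}$. This holds for instances with fewer subsets than points.*

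**Proof:** Apply the first part of Theorem 11 to the proof system of Theorem 3. Then $\tau\le N^{-\Omega(1/(\log\log N)^{c_1+1})}$. Take $c>\max(c_0,c_1+1)$. As $N\le n\le N^{O(1)}$, we have $\epsilon<n^{-1/(\log\log n)^c}$ for large $N$. An approximation within the stated ratio, even of the value alone, therefore decides whether $\phi$ is satisfiable. $\Box$

**Remark:** The older constant query systems of [7] may be used in place of Theorem 3. They give NP-hardness of advantage $2^{-(\log n)^{1-\alpha}}$, for every constant $\alpha>0$.

**Theorem 13** *Assume the sliding scale conjecture, in the form that there is a $(q,\delta)$-proof system with $q=O(1)$ and $\delta=N^{-\Omega(1)}$. Then for some $c>0$, max $k$-cover cannot be approximated in polynomial time within a ratio of $1-1/e+n^{-c}$, unless $NP=ZPP$.*

**Proof:** The second part of Theorem 11 gives $\epsilon=N^{-\Omega(1)}$, which is less than $n^{-c}$ for small enough $c$. An approximation algorithm would then place SAT in $coRP$. By self-reducibility SAT would also be in $RP$, and hence in $ZPP$. $\Box$

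## 6 Refinements

The first layer uses only the PCP theorem and expander walks. By itself it recovers Feige's threshold for set cover, under a randomized version of his assumption, without parallel repetition. The statement is not new. We include it because simpler proofs have been asked for [20].

**Proposition 14** *For every constant $0<\alpha<1$, set cover cannot be approximated in polynomial time within $(1-\alpha)\ln n$, unless $NP\subseteq ZTIME(N^{O(\log\log N)})$.*

**Proof:** Apply Lemma 5 with $j=O(\log\log N)$, chosen so that $T\ge(\log N)^3$. Let $V$ be the ground set of this probe and $k$ its order. Draw $n=(N+|V|)^{\lceil2/\alpha\rceil}=N^{O(\log\log N)}$ independent outcomes. If $\phi$ is satisfiable, then $k$ subsets cover all points.

Otherwise, consider $B$ with $|B|\le(1-\alpha)k\ln n$. Its load is $x=O(\log N\log\log N)$, so
$$\mathrm{miss}(B)\ge(1-x/T)^T\ge e^{-x}(1-x^2/T)\ge n^{\alpha-1}/2.$$
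Hence $B$ covers all points with probability at most $\exp(-n^\alpha/2)$. By a union bound over the $2^{|V|}$ sets, with high probability no such $B$ is a cover. Zero error is obtained as in Theorem 13. $\Box$

It remains open whether $P\ne NP$ suffices for the conclusion of Theorem 13. The next proposition shows what else would follow from a reduction of our kind with an inverse polynomial term. Given an instance of max $k$-cover, consider maximizing $\frac1n\sum_b|S_b|\,y_b^2$ over the vectors $y$ with entries in $[0,1]$ that satisfy $\sum_by_b=k$ and $\sum_{b:\,j\in S_b}y_b=1$ for every point $j$.

**Proposition 15** *If $k$ disjoint subsets cover all points, then the maximum is 1. If no $k$ subsets cover more than a $1-1/e+\epsilon$ fraction of the points, then every feasible $y$ has value at most $9\epsilon$.*

**Proof:** The value of $y$ is the average over $j$ of $Q_j=\sum_{b:\,j\in S_b}y_b^2\le1$. This gives the first claim. By pipage rounding [1], some $k$ subsets leave uncovered a fraction of the points that is at most the average of
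$$\prod_{b:\,j\in S_b}(1-y_b)\le e^{-1-Q_j/2}\le 1/e-Q_j/9.$$
This gives the second claim. $\Box$

Such a reduction would therefore show that maximizing a convex quadratic function over a polytope is NP-hard to approximate within a polynomial factor. Hardness of quadratic programming was an early application of low error proof systems [12], and we know of no proof of this polynomial factor that avoids the sliding scale conjecture.

## References

[1] A. Ageev, M. Sviridenko. "Pipage rounding: a new method of constructing algorithms with proven performance guarantee". *J. Comb. Optim. 8, 2004.*

[2] R. Armoni, M. Saks, A. Wigderson, S. Zhou. "Discrepancy sets and pseudorandom generators for combinatorial rectangles". *FOCS 1996.*

[3] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. "Proof verification and the hardness of approximation problems". *JACM 45(3), 1998.*

[4] S. Arora, S. Safra. "Probabilistic checking of proofs: a new characterization of NP". *JACM 45(1), 1998.*

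[5] M. Bellare, S. Goldwasser, C. Lund, A. Russell. "Efficient probabilistically checkable proofs and applications to approximation". *STOC 1993.*

[6] P. Berman, G. Schnitger. "On the complexity of approximating the independent set problem". *Inform. and Comput. 96, 1992.*

[7] I. Dinur, E. Fischer, G. Kindler, R. Raz, S. Safra. "PCP characterizations of NP: toward a polynomially-small error-probability". *Computational Complexity 20, 2011.*

[8] I. Dinur, P. Harsha, G. Kindler. "Polynomially low error PCPs with polyloglog $n$ queries via modular composition". *STOC 2015.* Full version: arXiv:1505.06362.

[9] I. Dinur, S. Safra. "On the hardness of approximating label-cover". *Inform. Process. Lett. 89(5), 2004.*

[10] I. Dinur, D. Steurer. "Analytical approach to parallel repetition". *STOC 2014.*

[11] U. Feige. "A threshold of $\ln n$ for approximating set cover". *JACM 45(4), 1998.*

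[12] U. Feige, L.ovász. "Two prover one round proof systems: their power and their problems". *STOC 1992.*

[13] D. Gillman. "A Chernoff bound for random walks on expander graphs". *SIAM J. Comput. 27(4), 1998.*

[14] P. Gopalan, R. Meka, O. Reingold, L. Trevisan, S. Vadhan. "Better pseudorandom generators from milder pseudorandom restrictions". *FOCS 2012.*

[15] E. Halperin, R. Krauthgamer. "Polylogarithmic inapproximability". *STOC 2003.*

[16] Karthik C. S., E. Lee, P. Manurangsi. "On equivalence of parameterized inapproximability of $k$-median, $k$-max-coverage, and 2-CSP". arXiv:2407.08917.

[17] C.-J. Lu. "Improved pseudorandom generators for combinatorial rectangles". *Combinatorica 22(3), 2002.*

[18] C. Lund, M. Yannakakis. "On the hardness of approximating minimization problems". *JACM 41(5), 1994.*

[19] P. Manurangsi. "Tight running time lower bounds for strong inapproximability of maximum $k$-coverage, unique set cover and related problems". *SODA 2020.*

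[20] E. Melder. "Wanted: easier proofs of lower bounds on approximating set cover". *SIGACT News, Open Problems Column (W. Gasarch, editor).*

[21] D. Moshkovitz. "The projection games conjecture and the NP-hardness of $\ln n$-approximating set-cover". *Theory of Computing 11, 2015.*

[22] D. Moshkovitz, R. Raz. "Two-query PCP with subconstant error". *JACM 57(5), 2010.*

[23] G. Nemhauser, L. Wolsey, M. Fisher. "An analysis of approximations for maximizing submodular set functions I". *Math. Programming 14, 1978.*

[24] R. Raz. "A parallel repetition theorem". *SIAM J. Comput. 27(3), 1998.*
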